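# A Short Proof of Fixed-Time Convergence for Dynamical Sparse Signal Recovery under an Isometry Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ren, Yu, Lyu, Zheng, Barbot and Sun introduced a dynamical system for sparse recovery. Under an isometry condition on the active sets visited by the trajectory, they gave a settling-time bound that does not involve the initial state. We give a short, self-contained proof of this theorem. The Lyapunov function is the objective gap plus the squared residual, with suitable weights, and its decrease follows from one scalar inequality. The proof needs only the lower isometry bound on the union of the current and optimal supports. It gives an explicit value, depending on the sensing matrix and the exponent $\alpha$, to the constant that the original theorem leaves unevaluated.

*Keywords:* Sparse Recovery, Dynamical System, Fixed-Time Convergence, Lyapunov Function

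## 1. Introduction

Sparse recovery (SR) estimates a sparse vector $\omega\in\mathbb R^N$ from measurements $y=\Phi\omega+\varepsilon$, where $\Phi\in\mathbb R^{M\times N}$ and usually $M<N$. A standard estimate is a minimizer $a^*$ of

$$
f(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1,\qquad \lambda>0. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We first recall the dynamical systems that compute $a^*$, and then explain what is simplified in their analysis.

### 1.1. From the LCA to Fixed-Time Systems

Let $H_\lambda(s)=\max(|s|-\lambda,0)\operatorname{sign}(s)$ and $B=\Phi^T\Phi-I$. Scalar functions act on vectors entrywise. A state $u\in\mathbb R^N$ has *output* and *residual*

$$
a=H_\lambda(u),\qquad r=u+Ba-\Phi^Ty=(u-a)+\Phi^T(\Phi a-y). \tag{2}
$$

The locally competitive algorithm (LCA) is the system $\dot u=-r$ [2–4]. Yu, Zheng and Barbot [5] applied a signed power to the residual to obtain finite-time convergence. Ren et al. [1] added a second power:

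$$
\dot u=-\psi(r),\qquad \psi(s)=(|s|^\alpha+|s|^\beta)\operatorname{sign}(s),\qquad 0<\alpha<1<\beta. \tag{3}
$$

Their main result [1, Theorem 2] assumes an isometry constant $\delta<1$ along the trajectory. It states that, for a positive constant $\gamma$, system (3) settles by the time

$$
T_{\max}=\frac{2\gamma}{1-\delta}\,\Theta,\qquad \Theta:=\frac1{1-\alpha}+\frac{N^{(\beta-1)/2}}{\beta-1}. \tag{4}
$$

As in [1], the time constant is set to one. The endpoint values $\alpha=1$ and $\beta=1$ are omitted because they make (4) infinite.

### 1.2. From Path Integrals to an Explicit Lyapunov Function

The proof in [1] uses a function $E$ built from $N^2$ integrals, in which each coordinate of the trajectory is expressed as a function of every other coordinate. Its analysis relies on a boundedness result from [5], a coherence estimate and LaSalle's principle. The resulting $\gamma$ contains unevaluated factors that depend on the trajectory.

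We know of no other proof for system (3). Later fixed-time results treat different dynamics. In [6, 7] the whole vector field is multiplied by a scalar, which preserves its orbits, and [8] represents (1) by another differential equation. The closest result is that of Baranwal et al. [9], who apply entrywise powers to the gradient of a smooth function and use the objective gap as a Lyapunov function. For (3), the gap is not a strict Lyapunov function, because it does not see the motion of the nodes below threshold.

The remedy is to add a multiple of $\|r\|^2$ to the gap. The residual is Robinson's normal map [10] for (1), and this kind of sum is the merit function introduced by Ouyang and Milzarek [11] for a semismooth Newton method. The new step here is to show that suitable weights make it decrease along the nonlinear flow (3).

This paper contributes (i) a short proof of (4) under the lower isometry bound (5) below, and (ii) an explicit $\gamma$ for that case, depending only on $\Phi$ and $\alpha$. The proof uses no result from the cited papers.

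Section 2 contains a comparison lemma and the hypothesis, and Section 3 proves the theorem. Section 4, which that proof does not need, shows that the hypothesis cannot be dropped and treats its other possible readings. Section 5 concludes.

## 2. Dynamical System for Sparse Recovery

### 2.1. Preliminary on Fixed-Time Convergence

The following lemma is a form of the standard fixed-time estimate [12], also used in [1, 9].

**Lemma 1.** *Let $W:[0,\infty)\to[0,\infty)$ be locally Lipschitz, let $r(t)\in\mathbb R^N$, and let $C>0$. Suppose that, almost everywhere,*

$$
\dot W\le -r^T\psi(r),\qquad W\le C\|r\|^2 .
$$

*Then $W(t)=0$ for all $t\ge 2C\Theta$.*

*Proof.* Put $n=N^{(1-\beta)/2}$ and $v=\sqrt{W/C}\le\|r\|$. Comparison of $\ell_p$ norms gives

$$
r^T\psi(r)=\|r\|_{1+\alpha}^{1+\alpha}+\|r\|_{1+\beta}^{1+\beta}\ge v^{1+\alpha}+nv^{1+\beta}.
$$

Suppose $W(t)>0$. Since $W$ is nonincreasing, $v$ is positive and Lipschitz on $[0,t]$, and $2C\dot v\le-(v^\alpha+nv^\beta)$ almost everywhere there. Hence

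$$
\frac t{2C}\le\int_{v(t)}^{v(0)}\frac{ds}{s^\alpha+ns^\beta}<\int_0^1\frac{ds}{s^\alpha}+\int_1^\infty\frac{ds}{ns^\beta}=\Theta. \qquad\square
$$

### 2.2. The System and Its Hypothesis

The right-hand side of (3) is continuous in $u$, so a $C^1$ solution starts from every point. All statements below apply to every maximal solution, and uniqueness of solutions is not needed.

Fix a minimizer $a^*$ of (1), with support $\Gamma^*$, and put

$$
u^*=\Phi^Ty-Ba^*,\qquad \tilde u=u-u^*,\qquad \tilde a=a-a^*.
$$

The *active set* is $\Gamma(t)=\{i:a_i(t)\ne0\}$. The hypothesis is that, for some $\delta\in[0,1)$ and all $t\geq0$,

$$
\|\Phi x\|^2\ge(1-\delta)\|x\|^2\quad\text{for every }x\text{ supported on }\Gamma(t)\cup\Gamma^*. \tag{5}
$$

**Remark 1.** The hypothesis in [1, Eq. (12)] is the two-sided version of this inequality. It is printed for all $x\in\mathbb R^N$, which implies (5) but forces $M\ge N$. The surrounding text ties it to the visited active sets, and it is applied to $\tilde a$, which is supported on $\Gamma(t)\cup\Gamma^*$. We therefore use this support condition, which is the one in the LCA literature [4, Eq. (5)] and allows $M<N$. Sections 4.2 and 4.3 treat the readings "all $x$" and "$x$ supported on $\Gamma(t)$ alone".

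## 3. Fixed-Time Convergence of the System

We first bound the objective gap by the residual, and then construct a function to which Lemma 1 applies.

### 3.1. Equilibria and Minimizers

**Lemma 2.** *For every state $u$ and every $x\in\mathbb R^N$,*

$$
f(a)-f(x)\le r^T(a-x)-\tfrac12\|\Phi(a-x)\|^2. \tag{6}
$$

*In particular, if $r=0$, then $a$ minimizes $f$.*

*Proof.* The entries of $u-a$ lie in $[-\lambda,\lambda]$ and equal $\lambda\operatorname{sign}(a_i)$ where $a_i\ne0$. Thus $\lambda\|a\|_1-\lambda\|x\|_1\le(u-a)^T(a-x)$. Add the identity

$$
\tfrac12\|y-\Phi a\|^2-\tfrac12\|y-\Phi x\|^2=(\Phi a-y)^T\Phi(a-x)-\tfrac12\|\Phi(a-x)\|^2
$$

and use (2). $\square$

### 3.2. Convergence Analysis

Define the constants

$$
\ell=\max_i\sum_j|B_{ij}|,\qquad L=1+\ell,\qquad K=\ell L^{1+1/\alpha},\qquad \gamma=\tfrac12L^{2+1/\alpha}, \tag{7}
$$

and the nonnegative function

$$
W=\frac L2\|r\|^2+K\big(f(a)-f(a^*)\big). \tag{8}
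$$

**Lemma 3.** *Along every solution of (3):*

*1) $\dot W\le-r^T\psi(r)$ almost everywhere;*

*2) if (5) holds, then $W\le\dfrac{\gamma}{1-\delta}\|r\|^2$.*

*Proof.* 1) The functions $|a_i|$ and $W$ are locally Lipschitz in $t$. Fix a time at which all the $|a_i|$ are differentiable, as is the case almost everywhere. If $i\in\Gamma$, then $\dot a_i=\dot u_i=-\psi(r_i)$. If $i\notin\Gamma$, then $|a_i|$ is at its minimum value $0$, so its derivative vanishes, and therefore $\dot a_i=0$.

Write $D=\sum_i r_i\psi(r_i)$ and $D_\Gamma=\sum_{i\in\Gamma}r_i\psi(r_i)$. By (2), the partial derivative of $f$ at $a$ in an active coordinate $i$ is $r_i$. Hence, as for the LCA [2, 3],

$$
\frac d{dt}f(a)=\sum_{i\in\Gamma}r_i\dot a_i=-D_\Gamma. \tag{9}
$$

To handle the residual, we use the inequality

$$
p\,\psi(q)\le \frac1L\,p\,\psi(p)+L^{1/\alpha}q\,\psi(q),\qquad p,q\ge0. \tag{10}
$$

If $p\le L^{1/\alpha}q$, the second term alone is an upper bound. Otherwise $\psi(q)\le L^{-1}p^\alpha+L^{-\beta/\alpha}p^\beta\le\psi(p)/L$, and the first term alone is an upper bound.

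Now $\dot r=-\psi(r)+B\dot a$. Since $B$ is symmetric, its absolute row and column sums are at most $\ell$. Applying (10) to each pair $(|r_i|,|r_j|)$ gives

$$
\begin{aligned}
\frac d{dt}\,\frac L2\|r\|^2
&\le-LD+L\sum_i\sum_{j\in\Gamma}|B_{ij}|\,|r_i|\,\psi(|r_j|)\\
&\le-LD+\ell D+\ell L^{1+1/\alpha}D_\Gamma\\
&=-D+KD_\Gamma .
\end{aligned}
$$

Adding $K$ times (9) yields $\dot W\le-D$.

2) By (6) and (5),

$$
0\le f(a)-f(a^*)\le\|r\|\,\|\tilde a\|-\frac{1-\delta}2\|\tilde a\|^2\le\frac{\|r\|^2}{2(1-\delta)}. \tag{11}
$$

The claim follows because $L+K\le(1+\ell)L^{1+1/\alpha}=2\gamma$. $\square$

**Theorem 1.** *Every maximal solution of (3) exists for all $t\ge0$. For any initial state, a solution along which (5) holds satisfies $u(t)=u^*$ and $a(t)=a^*$ for all*

$$
t\ge T_{\max}=\frac{2\gamma}{1-\delta}\left(\frac1{1-\alpha}+\frac{N^{(\beta-1)/2}}{\beta-1}\right),
$$

*where $\gamma$ is given by (7).*

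*Proof.* By part 1) of Lemma 3, $\frac L2\|r\|^2\le W(0)$. Thus $\dot u$ is bounded and the solution is global. Under (5), Lemmas 1 and 3 give $W=0$, and hence $r=0$, for $t\ge T_{\max}$. Then (11) gives $a=a^*$, and (2) gives $u=u^*$. $\square$

**Remark 2.** The conclusion of [1, Theorem 2] is written $E(\tilde u(t))=0$, where $E$ is normalized by $E(0)=0$. Theorem 1 gives this conclusion.

The inequalities through which $\gamma$ enters [1] also follow. The function $E$ is constructed so that $\dot E=-D$. Therefore

$$
0\le E(\tilde u(t))=\int_t^\infty D\,ds\le W(t)\le\frac\gamma{1-\delta}\|r(t)\|^2,
$$

which is the estimate used to derive (4) in [1].

There, $\gamma$ is first introduced as some constant with $E\le\gamma\|\tilde u\|^2$. Since $\|\tilde a\|\le\|\tilde u\|$, $\|B\|\le\ell$ and $r=\tilde u+B\tilde a$, we have $\|r\|\le L\|\tilde u\|$. By (11), also $f(a)-f(a^*)\le L\|\tilde u\|^2$. Thus

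$$
E\le W\le(L^3/2+KL)\|\tilde u\|^2\le L^{3+1/\alpha}\|\tilde u\|^2 .
$$

So the single constant $L^{3+1/\alpha}\ge\gamma$ is valid both in that inequality and in (4).

## 4. An Example and Further Results

### 4.1. Need for a Hypothesis

Take $\Phi=[1\ \ 1]$ and $y=0$, so that $a^*=0$ is the unique minimizer. At $u=(s,-s)^T$ with $s>\lambda$, we have $\Phi a=0$ and $r=(\lambda,-\lambda)^T$. Hence $s(t)=s_0-\psi(\lambda)t$ defines a solution until $s$ reaches $\lambda$. Its settling time is at least $(s_0-\lambda)/\psi(\lambda)$, which is unbounded in $s_0$. The words "for any initial state" must therefore be read together with the hypothesis on the trajectory, both here and in [1].

### 4.2. Isometry on All Vectors

When $\ell>0$, the constant in (7) grows as $\alpha\to0$, so Theorem 1 does not show that a smaller $\alpha$ improves the settling time. Under the hypothesis of [1] as literally printed, that is, $\|B\|\le\delta$, an absolute constant suffices. The proof uses the integral of the nonlinearity, a classical Lyapunov function of Lur'e–Persidskii type.

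**Proposition 1.** *If $\|B\|\le\delta<1$, then every solution of (3) equals $u^*$ for*

$$
t\ge\frac1{1-\delta}\left(\frac1{1-\alpha}+\ln N+\frac{\beta+1}{\beta-1}\right). \tag{12}
$$

*In particular, (4) holds with $\gamma=1$.*

*Proof.* Put $w_i=(1+\alpha)\int_0^{|r_i|}\psi(s)\,ds\le|r_i|\psi(|r_i|)$ and $U=\sum_iw_i$. Since $\|\dot a\|\le\|\psi(r)\|$, almost everywhere

$$
\dot U=(1+\alpha)\,\psi(r)^T\big(-\psi(r)+B\dot a\big)\le-(1+\alpha)(1-\delta)\|\psi(r)\|^2 .
$$

For $\eta\in[\alpha,\beta]$ and $s\ge0$ we have $s^\eta\le\psi(s)$, so $\psi(r_i)^2\ge w_i^{2\eta/(1+\eta)}$. Take $\eta=\alpha,1,\beta$ and sum over $i$, using subadditivity in the first case and Jensen's inequality in the last:

$$
\|\psi(r)\|^2\ge\max\left\{U^{2\alpha/(1+\alpha)},\ U,\ N(U/N)^{2\beta/(1+\beta)}\right\}.
$$

Separate variables as in Lemma 1, using these three bounds on $(0,1]$, $[1,N]$ and $[N,\infty)$ respectively. If $U(t)>0$, we obtain

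$$
(1+\alpha)(1-\delta)\,t<\frac{1+\alpha}{1-\alpha}+\ln N+\frac{\beta+1}{\beta-1}.
$$

Thus (12) implies $r=0$, and then $u=u^*$ by (11) and (2). Finally, $N^{(\beta-1)/2}\ge1+\frac{\beta-1}2\ln N$ and $1\le\frac1{1-\alpha}$, so the bracket in (12) is at most $2\Theta$. $\square$

### 4.3. Isometry on the Active Set Alone

If the isometry bound is assumed only for vectors supported on $\Gamma(t)$, the same function $W$ works, with a less explicit constant. We replace (11) by a polyhedral error bound in the spirit of [13]. Let $\Phi_S$ denote the submatrix of columns indexed by $S$.

**Proposition 2.** *There is a constant $\gamma'$, depending only on $\Phi,y,\lambda,\alpha$, with the following property. If $\Phi_{\Gamma(t)}$ has independent columns at all times along a solution of (3), then for $t\ge2\gamma'\Theta$ that solution is constant and its output minimizes (1). If the minimizer is unique, the constant state is $u^*$.*

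*Proof.* The hyperplanes $u_i=\pm\lambda$ divide $\mathbb R^N$ into $3^N$ closed boxes. For a box $Q$, let $S$ be the set of its unbounded coordinates and $P_S$ the corresponding coordinate projection. On $Q$, the residual is affine with matrix $J=I+BP_S$. This matrix is block triangular, with diagonal blocks $\Phi_S^T\Phi_S$ and $I$.

Each $u(t)$ lies in a box with $S=\Gamma(t)$, for which $J$ is therefore invertible. On any box with invertible $J$, write $r=J(u-u_Q)$ for some $u_Q\in\mathbb R^N$. Then

$$
\|a-H_\lambda(u_Q)\|\le\|u-u_Q\|\le\|J^{-1}\|\,\|r\|.
$$

If $u_Q\in Q$, then $H_\lambda(u_Q)$ is a minimizer by Lemma 2. If $u_Q\notin Q$, then $\|r\|$ has a positive lower bound on $Q$, so the fixed distance $\|H_\lambda(u_Q)-a^*\|$ is also at most a constant times $\|r\|$. In either case there is a constant $c_Q$ such that $a$ lies within $c_Q\|r\|$ of a minimizer. By (6), $f(a)-f(a^*)\le c_Q\|r\|^2$ on $Q$.

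Consequently $W\le\gamma'\|r\|^2$ along the solution, where $\gamma'=L/2+K\max_Qc_Q$ and the maximum is over all boxes with invertible $J$. Lemma 1 and part 1) of Lemma 3 give $r=0$ for $t\ge2\gamma'\Theta$. Lemma 2 and (2) complete the proof. $\square$

Since $1/(1-\delta)\ge1$, this gives (4) with $\gamma=\gamma'$.

## 5. Conclusion

Under the lower isometry bound (5), the fixed-time theorem of [1] follows from two inequalities for the explicit function (8). Only active nodes can increase the squared residual, and inequality (10) lets the decrease of the objective absorb their effect. The isometry bound then compares this function with the squared residual, and one scalar integration gives the settling time.
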